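# The Price of Localizing Information for Set-Input Optimization-Valued Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

For pointwise losses, the expected generalization gap is controlled by the information in one row of the supersample. For set-input objectives such as multicalibration, Futami and Fujisawa proved bounds that are free of the complexity of the witness class, but these bounds involve the whole prediction table and all selectors. We determine the cost of removing either dependence, for $n$ training examples and subgroups of VC dimension $d$. If the whole table carries information $\iota$ about one selector, the worst-case gap has order $\sqrt\iota+(d/n)^{1/4}$, down to values of $\iota$ exponentially small in $d$. The information in one row gives no vanishing bound. If two rows carry information $\iota$, the worst-case gap has order $\iota^{1/(d+2)}+n^{-1/(d+1)}$ for $d\ge3$, and no fixed number of rows improves the exponent of $\iota$. Both rates are sharp with constants independent of $d$.

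## 1 Introduction

Information-theoretic generalization bounds are easiest to estimate when their information terms are local. The conditional mutual information (CMI) of Steinke and Zakynthinou [2] concerns the entire choice of training sample. For an average of pointwise losses, it can be replaced by information about one selector, and then by information in one row of predictions or losses [3–7]. Each replacement makes the bound tighter.

Multicalibration (MC) [10], conditional value-at-risk (CVaR), and distributionally robust optimization (DRO) instead optimize a witness after seeing the batch. Futami and Fujisawa [1] call these *set-input optimization-valued objectives*. They bound the validation–training gap without paying for the size of the witness class, and they give a single-index refinement. As they point out, the refinement is only partly local: its increments depend on the full prediction table and on the other selectors.

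We show how far the localization can be pushed. We first remove the other selectors (Section 3.1; Theorem 1). This is possible because the pairing of the supersample reveals the gaps of all witnesses, up to one common sign. The price is an additive term $(d/n)^{1/4}$, the square root of the usual uniform-convergence rate. A matching construction shows that this price is necessary, and gives the sharp rate for up to a constant fraction of the selectors (Theorem 2).

We then restrict the predictions to a few rows (Section 3.2). Here the VC dimension moves into the exponent, so the sample size needed for a guarantee becomes exponential in $d$ (Theorems 3 and 4). Locality and freedom from witness complexity therefore cannot be had together. All proofs are in the appendices.

## 2 Preliminaries

### 2.1 Supersamples and set-input objectives

Let $\widetilde Z\in\mathcal Z^{n\times2}$ have i.i.d. entries with law $\mathcal D$, and let $U$ be independent and uniform on $\{0,1\}^n$. Put $\varepsilon_t=2U_t-1$. The training sample $S$ consists of $Z_t=\widetilde Z_{t,U_t}$, and the validation sample $S'$ of $Z'_t=\widetilde Z_{t,1-U_t}$. A randomized learner maps $S$ to a predictor $f_W$. Its prediction table is $F=f_W(\widetilde X)$, and $F_T$ denotes the rows in $T\subseteq[n]$.

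A set-input objective and its gap are
$$
\Phi_n(f;s)=\operatorname{Opt}_{\pi\in\Pi}\psi_\pi\Big(\frac1n\sum_{i}\rho_\pi(f(x_i),z_i)\Big),\qquad
\Delta_\Phi=\Phi_n(f_W;S')-\Phi_n(f_W;S),
$$
where $\operatorname{Opt}\in\{\sup,\inf\}$.

**Multicalibration.** Our main example is
$$
\Phi_{\rm MC}(f;s)=\sup_{c\in\mathcal C,\,h\in\mathcal H,\,\eta=\pm1}\ \frac\eta n\sum_i c(x_i)h(f(x_i))(y_i-f(x_i)),
$$
with $y_i\in\{0,1\}$ and $f(x_i)\in[0,1]$. The class $\mathcal C$ is a countable family of subgroup indicators with VC dimension at most $d$, where $d\ge1$. The class $\mathcal H$ is a fixed finite family of tests $[0,1]\to[-1,1]$, one of which has $h(1)=1$. Bin indicators are an example. The constants $C$ and $c_0$, and those in $\lesssim$ and $\asymp$, depend only on $|\mathcal H|$ unless subscripted.

**CVaR.** For a loss $\ell\in[0,1]$ and $\bar\alpha=1-\alpha\in(0,1)$, take the infimum over $\pi\in[0,1]$ with $\rho_\pi=(\ell-\pi)_+$ and $\psi_\pi(x)=\pi+x/\bar\alpha$.

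### 2.2 Local information

For MC, Corollary 1 of [1] states that
$$
|\mathbb E\Delta_{\rm MC}|\le\frac2n\min\Big\{\sqrt{2nI_{\rm fCMI}},\ \sum_t\sqrt{2I(D_t;U_t\mid\widetilde Z)}\Big\}.\tag{1}
$$
Here $I_{\rm fCMI}=I(F;U\mid\widetilde Z)$, and $\Delta_{\rm MC}=\sum_t\varepsilon_tD_t$ with each $D_t$ a function of $(F,\widetilde Z,U_{-t})$.

For a uniformly random $k$-subset $T\subseteq[n]$, define
$$
I_k^{\rm tab}=\mathbb E_T\,I(F;U_T\mid\widetilde Z),\qquad
I_k^{\rm row}=\mathbb E_T\,I(F_T;U_T\mid\widetilde Z).
$$
Both are nondecreasing in $k$ and equal $I_{\rm fCMI}$ at $k=n$. Data processing gives $I_k^{\rm row}\le I_k^{\rm tab}$, and independence of the selectors gives $I_1^{\rm tab}\le I_k^{\rm tab}/k$. For a pointwise loss in $[0,1]$, the expected gap is at most $\sqrt{2I_1^{\rm row}}$ [5].

For $\star\in\{{\rm tab},{\rm row}\}$, the best possible bound in terms of $I_k^\star$ is
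$$
\mathsf G_k^\star(n,d,\iota)=\sup\big\{|\mathbb E\Delta_{\rm MC}|:\ I_k^\star\le\iota\big\}.
$$
The supremum ranges over input spaces, distributions, learners, and subgroup classes of VC dimension at most $d$. We write $\mathsf G_k^\star(n,d,0+)$ for its limit as $\iota\downarrow0$.

## 3 Main Results

Table 1 summarizes the rates, in the parameter ranges stated below.

*Table 1: Worst-case MC gap when the information is at most $\iota$.*

| Information | Rows | Selectors | Gap |
|---|---|---|---|
| $I_{\rm fCMI}$ | all | all | $\lesssim\sqrt{\iota/n}$ [1] |
| $I_k^{\rm tab}$ | all | $k$ | $\asymp\sqrt{\iota/k}+\min\{(d/n)^{1/4},(d/k)^{1/2}\}$ |
| $I_2^{\rm row}$ | 2 | 2 | $\asymp\iota^{1/(d+2)}+n^{-1/(d+1)}$ |
| $I_1^{\rm row}$ | 1 | 1 | $\asymp1$ |

### 3.1 The full table and a few selectors

Write $g_\pi(z)=\rho_\pi(f_W(x),z)$, and let $P_n$ and $P'_n$ denote averages over $S$ and $S'$. The *pairing error* is
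$$
\mathcal E=\sup_{\pi,\pi'}\Big|\frac1n\sum_tg_\pi(Z_t)g_{\pi'}(Z'_t)-P_ng_\pi\cdot P'_ng_{\pi'}\Big|.
$$
We assume that suprema over $\Pi$ on the supersample are attained by measurable choices. This holds for MC, which has finitely many score patterns there, and for CVaR, by compactness and continuity.

**Lemma 1 (Selector-free increments).** Suppose every $\psi_\pi$ is $L$-Lipschitz and all scores lie in an interval of length $R$. There are functions $\widehat D_t$ of $(F,\widetilde Z)$ alone such that
$$
|\widehat D_t|\le\frac{LR}n,\qquad\Big|\Delta_\Phi-\sum_t\varepsilon_t\widehat D_t\Big|\le9L\sqrt{\mathcal E}.
$$

The learner never sees the validation sample, so the pairing error is small however much it overfits. This gives the following bound.

**Theorem 1 (Single-selector bound).** For every learner,
$$
|\mathbb E\Delta_{\rm MC}|\le\frac2n\sum_t\sqrt{2I(F;U_t\mid\widetilde Z)}+C\Big(\frac dn\Big)^{1/4}.
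$$

The first term has the same constant as (1) and never exceeds its global term. The next theorem shows that the second term cannot be reduced.

**Theorem 2 (Sharp rate for $k$ selectors).** There is $c_0>0$ with the following property. Let $2\le d\le c_0n$ and $1\le k\le c_0n$, and set
$$
\tau=\min\{(d/n)^{1/4},(d/k)^{1/2}\}.
$$
Whenever $e^{-d/6}\tau^2\le\iota/k\le1$,
$$
\mathsf G_k^{\rm tab}(n,d,\iota)\asymp\sqrt{\iota/k}+\tau,\qquad\text{and}\qquad\mathsf G_k^{\rm tab}(n,d,\iota)\ge\tau/32.
$$

**Interpretation.** Any valid bound of the form $A\sqrt{I_1^{\rm tab}}+R_n$ must have $A\ge e^{d/12}/64$ or $R_n\ge(d/n)^{1/4}/64$. Adding a Rademacher term of order $\sqrt{d/n}$ therefore does not make up for dropping $U_{-t}$. Taking $d=k=\lfloor c_0n\rfloor$ gives a constant gap with exponentially small information about a constant fraction of the selectors.

The fourth root also appears when the witness is a single threshold.

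**Proposition 1 (CVaR).** For every learner,
$$
|\mathbb E\Delta_{\rm CVaR}|\le\frac1{\bar\alpha n}\sum_t\sqrt{2I(F;U_t\mid\widetilde Z)}+\frac C{\bar\alpha}n^{-1/4}.
$$
Conversely, fix $A>0$. If $|\mathbb E\Delta_{\rm CVaR}|\le A\sqrt{I_1^{\rm tab}}+R_n$ holds for all learning problems, then $R_n\gtrsim_{A,\alpha}n^{-1/4}$ for all large $n$.

### 3.2 A few rows of the table

Every lower bound in this subsection remains true if $I(F_T;U_T\mid\widetilde Z)$ is replaced by the larger quantity $I(F_T;U\mid\widetilde Z)$. In particular, conditioning on the other selectors does not help.

**Proposition 2 (One row).** Learners with arbitrarily small $I_1^{\rm row}$ can have each of the following gaps.

(a) For MC with two subgroups, $\mathbb E\Delta_{\rm MC}\ge1/4-C/\sqrt n$.

(b) Suppose the objective equals $g(\widehat p)$ on binary losses with mean $\widehat p$, where $g$ is bounded and continuous at $p\in(0,1)$. Then $\mathbb E\Delta_\Phi\to g(p)-pg(1)-(1-p)g(0)$ as $n\to\infty$.

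The limit in (b) equals $\alpha$ for CVaR at $p=\bar\alpha$. It is positive for Cressie–Read DRO with any positive radius.

Two rows do give a vanishing bound, at a slow rate.

**Theorem 3 (Sharp rate for two rows).** Let $3\le d\le c_0n$ and $0<\iota\le1$. Then
$$
\mathsf G_2^{\rm row}(n,d,\iota)\asymp\iota^{1/(d+2)}+n^{-1/(d+1)}.\tag{2}
$$
Moreover, for every $2\le k\le n$,
$$
\frac{\iota^{1/(d+2)}}{8k}-C\sqrt{d/n}\ \le\ \mathsf G_k^{\rm row}(n,d,\iota)\ \le\ \mathsf G_2^{\rm row}(n,d,\iota).\tag{3}
$$

**Interpretation.** To certify a gap of $\gamma$, Theorem 1 needs information of order $\gamma^2$ and about $d/\gamma^4$ examples. Any two-row bound needs information at most $(C\gamma)^{d+2}$ and at least $(C\gamma)^{-(d+1)}$ examples. By (3), the exponent $1/(d+2)$ is exact for every fixed $k\ge2$ as $n\to\infty$.

Nearly the same exponent occurs for linear subgroups.

**Proposition 3 (Halfspaces).** Fix $d\ge2$ and $2\le k\le n$. Let the subgroups be the homogeneous halfspaces with rational normals, applied to a standard Gaussian feature in $\mathbb R^d$. There is $c_{d,k}>0$ such that, for all $0<\iota\le c_{d,k}$, some learning problem has $I_k^{\rm row}\le\iota$ and
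$$
\mathbb E\Delta_{\rm MC}\ge c_{d,k}\,\iota^{1/(d+1)}-C\sqrt{d/n}.
$$

Additional rows do reduce the gap that remains at vanishing information.

**Theorem 4 (Vanishing information).**

(a) Fix $r\ge1$ and $d\ge3r-1$. For all large $n$,
$$
n^{-1/\lfloor(d+1)/r\rfloor}\ \lesssim\ \mathsf G_{2r}^{\rm row}(n,d,0+)\ \lesssim_{d,r}\ n^{-r/(d+r)}.
$$

(b) If $1\le k\le n$ and $d\ge4+k\log_2(en/k)$, then $\mathsf G_k^{\rm row}(n,d,0+)\ge3/16-C\sqrt{d/n}$.

Thus a remainder of order $n^{-1/2}$ requires a number of rows proportional to $d$.

### 3.3 Population–training gap

Given $f_W$, the validation sample estimates the population MC value to within $C\sqrt{d/n}$ in expectation, by (D) in Appendix A. The rates in Theorem 2 and in (2) exceed $\sqrt{d/n}$ by a factor of at least $c_0^{-1/4}/2$. After decreasing $c_0$, the same rates therefore hold for the expected population–training gap.

## 4 Related Work

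Individual-sample bounds were introduced by Bu, Zou and Veeravalli [3] and developed for supersamples in [4–7]. The subset information behind $I_k^{\rm row}$ is that of Harutyunyan et al. [5], who show that $k=1$ is the best choice for pointwise losses. Dong et al. [9] treat losses of a fixed higher order. The framework used here, and the question of localizing it, come from [1].

The closest lower bound is due to Harutyunyan, Ver Steeg and Galstyan [8]. For a single pointwise loss, they show that information about one example cannot control the *squared* gap, whereas information about pairs can. They also control that gap by $I(W;U_t\mid\widetilde Z)$, which involves the weights. Proposition 2(b) adapts their device of making all training losses equal, and our two-row upper bound starts from their second-moment expansion. Their setting has no witness class, and the dependence on that class is what Theorems 1–4 determine.

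Narayanan [11] uses quadratic forms and moment chaining to study random walks with limited independence, which correspond to threshold subgroups. We use related tools for general VC classes and approximate independence. The limited-independence signs in Appendix C.3 are the dual BCH construction of Alon, Babai and Itai [12]. Our estimates for mixtures use the standard second-moment method of hypothesis testing [15].

## 5 Conclusion and Limitations

Both nonlocal features of the single-index bound in [1] are needed for it to be free of witness complexity. Dropping the other selectors costs $(d/n)^{1/4}$, and dropping the rest of the table puts $d$ in the exponent.

Our lower bounds use purpose-built learners and concern predictions rather than weights. They have validation error above training error, except for the examples behind Theorem 4 and the term $n^{-1/(d+1)}$, where the sign is reversed. Theorem 2 does not give the sharp rate below its stated range of $\iota$. We have not determined the dependence on $k$ in (3), and the exponents in Theorem 4(a) coincide only for $r=1$. An analogue of Theorem 1 for Cressie–Read DRO remains open, because its aggregation maps are not Lipschitz.

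## Appendix A. Auxiliary results

### A.1 Standard inequalities

On $\mathbb R^n$, write $\langle a,b\rangle=n^{-1}\sum_ta_tb_t$ and $\|a\|^2=\langle a,a\rangle$. We use $\mathrm{KL}\le\chi^2$ and the following three facts.

**(P) Pinsker's inequality.** Suppose $\phi(F_T,\widetilde Z,U_T)\in[-1,1]$ averages to zero over uniform $U_T$ when its other arguments are fixed. Then
$$
|\mathbb E[\phi\mid\widetilde Z=\widetilde z]|\le\sqrt{2I(F_T;U_T\mid\widetilde Z=\widetilde z)}.
$$
The same holds with $F$ in place of $F_T$.

**(H) Haussler's bound [13].** Let $0<\epsilon\le1$ and $K=4e^2$. Under any probability measure, a binary class of VC dimension at most $d$ contains an $\epsilon$-net in $L_1$ of size at most $e(d+1)(2e/\epsilon)^d\le(K/\epsilon)^d$.

**(D) Symmetrization and Dudley's bound [14].** Let $V_1,\dots,V_n$ be independent, and consider a separable family of tuples $(\phi_1,\dots,\phi_n)$ of functions bounded by $2$. Suppose the vectors $(\phi_t(V_t))_t$ always have $\epsilon$-covers in $\|\cdot\|$ of size at most $(C/\epsilon)^{Cd}$, for all $\epsilon\le1$. Then
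$$
\mathbb E\sup\Big|\frac1n\sum_t\big(\phi_t(V_t)-\mathbb E\phi_t(V_t)\big)\Big|\lesssim\sqrt{d/n}.
$$

By (H), the MC score vectors of a fixed predictor satisfy this covering condition. The CVaR scores satisfy it with $d=1$, being $1$-Lipschitz in $\pi$. Up to the value of $C$, the condition is preserved by centering, sums, and coordinatewise products of bounded vectors.

### A.2 From bit models to learners

A *bit model* consists of a probability space $(\Omega,\mu)$, a class $\mathcal C$ on $\Omega$, and the following variables.

- A random seed $\xi$.
- Training inputs $x_t$ and validation inputs $x'_t$, drawn i.i.d. from $\mu$ independently of $\xi$.
- Training bits $(a_t)$, given by any randomized function of $(\xi,x_1,\dots,x_n)$.
- Validation bits $a'_t\sim\mathrm{Ber}(p_\xi(x'_t))$, independent given all the above.

An independent selector $U_t$ orders $(x_t,a_t)$ and $(x'_t,a'_t)$ within row $t$. The inputs play the role of $\widetilde Z$, and the bits that of $F$. The training MC value is $\sup_cn^{-1}\sum_tc(x_t)a_t$, and likewise for validation. For other objectives, the bits are the losses.

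**Lemma 2 (Realization).** For every bit model, there are learning problems with the same $n$ and subgroup class whose expected gaps and information quantities converge to those of the model.

*Proof.* Take inputs in $\Omega\times[N]$, where the second coordinate is an independent uniform tag that the subgroups ignore. Set $Y\equiv0$. The learner draws $\xi$, the bits $(a_t)$, and independent uniform variables $V_1,\dots,V_N\in[0,1]$. At $(x,j)$ it predicts $a_t$ if $t$ is the first training index with tag $j$. If there is no such index, it predicts $\mathbf 1\{V_j\le p_\xi(x)\}$.

Predictions are binary, so $h(f)(Y-f)=-h(1)f$ and the loss $|f-Y|$ equals $f$. The objectives therefore agree with those of the model.

The event that all $2n$ tags differ is determined by $\widetilde Z$ and has probability at least $1-2n^2/N$. Given any such tags, the joint law is exactly that of the model. On the complement, the gap is bounded and every conditional information is at most $n\log2$. Let $N\to\infty$. ∎

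It thus suffices to construct bit models with information strictly below $\iota$. We will repeatedly use the following consequence of (D). If the bits of either sample are, given $\xi$ and the inputs, independent with means $p(x)$, then its MC value $\Phi$ satisfies
$$
\sup_c\int cp\,d\mu\ \le\ \mathbb E[\Phi\mid\xi]\ \le\ \sup_c\int cp\,d\mu+C\sqrt{d/n}.\tag{4}
$$

## Appendix B. Proofs for Section 3.1

### B.1 Proof of Lemma 1

Write $g_{\pi,t,j}=g_\pi(\widetilde Z_{t,j})$ and
$$
e_{\pi,t}=\frac{g_{\pi,t,0}-g_{\pi,t,1}}2,\qquad m_\pi=\frac1{2n}\sum_{t,j}g_{\pi,t,j},\qquad\delta_\pi(u)=\frac1n\sum_t(2u_t-1)e_{\pi,t}.
$$
For fixed $u$, all three are functions of $(F,\widetilde Z)$. With $\delta=\delta(U)$, we have $P_ng_\pi=m_\pi-\delta_\pi$ and $P'_ng_\pi=m_\pi+\delta_\pi$.

*Step 1: the table reveals the products $\delta_\pi\delta_{\pi'}$.* Define
$$
Q_{\pi\pi'}=m_\pi m_{\pi'}-\frac1{2n}\sum_t\big(g_{\pi,t,0}\,g_{\pi',t,1}+g_{\pi,t,1}\,g_{\pi',t,0}\big).
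$$
Whatever the value of $U_t$, the $t$-th summand equals $g_\pi(Z_t)g_{\pi'}(Z'_t)+g_{\pi'}(Z_t)g_\pi(Z'_t)$. Also,
$$
\tfrac12\big(P_ng_\pi\,P'_ng_{\pi'}+P_ng_{\pi'}\,P'_ng_\pi\big)=m_\pi m_{\pi'}-\delta_\pi\delta_{\pi'}.
$$
Hence $|Q_{\pi\pi'}-\delta_\pi\delta_{\pi'}|\le\mathcal E$.

Let $\widehat u$ be the first minimizer over $\{0,1\}^n$ of $\sup_{\pi,\pi'}|Q_{\pi\pi'}-\delta_\pi(u)\delta_{\pi'}(u)|$. Then $\widehat\delta=\delta(\widehat u)$ is a function of $(F,\widetilde Z)$, and
$$
|\delta_\pi\delta_{\pi'}-\widehat\delta_\pi\widehat\delta_{\pi'}|\le2\mathcal E\qquad\text{for all }\pi,\pi'.\tag{5}
$$

*Step 2: recovery up to one sign.* Put $x=\delta-\widehat\delta$ and $y=\delta+\widehat\delta$. Fix $\pi,\pi'$, and let $A=x_\pi y_{\pi'}$ and $A'=x_{\pi'}y_\pi$. By (5),
$$
|A+A'|\le4\mathcal E,\qquad|AA'|=|x_\pi y_\pi|\,|x_{\pi'}y_{\pi'}|\le4\mathcal E^2.
$$
Thus $A^2=A(A+A')-AA'\le4\mathcal E|A|+4\mathcal E^2$, which gives $|A|\le5\mathcal E$. Taking suprema yields $\|x\|_\infty\|y\|_\infty\le5\mathcal E$, so
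$$
\min\{\|\delta-\widehat\delta\|_\infty,\ \|\delta+\widehat\delta\|_\infty\}\le\sqrt{5\mathcal E}.\tag{6}
$$

*Step 3: linearization.* For bounded $v=(v_\pi)$, let
$$
\Gamma(v)=\operatorname{Opt}_\pi\psi_\pi(m_\pi+v_\pi)-\operatorname{Opt}_\pi\psi_\pi(m_\pi-v_\pi).
$$
This map is odd and $2L$-Lipschitz in $\|\cdot\|_\infty$, and $\Gamma(\delta)=\Delta_\Phi$.

Let $\widehat\pi$ maximize $|\widehat\delta_\pi|$, and put $\lambda=\Gamma(\widehat\delta)/\widehat\delta_{\widehat\pi}$, with $\lambda=0$ if $\widehat\delta=0$. Then $|\lambda|\le2L$. The map $v\mapsto\Gamma(v)-\lambda v_{\widehat\pi}$ is $4L$-Lipschitz and vanishes at both $\widehat\delta$ and $-\widehat\delta$. By (6),
$$
|\Delta_\Phi-\lambda\delta_{\widehat\pi}|\le4L\sqrt{5\mathcal E}\le9L\sqrt{\mathcal E}.
$$
Take $\widehat D_t=\lambda e_{\widehat\pi,t}/n$, and note that $|e_{\pi,t}|\le R/2$. ∎

### B.2 Upper bounds

*Theorem 1 and Proposition 1.* The pairing error can be written as
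$$
\mathcal E=\sup_{\pi,\pi'}\Big|\frac1n\sum_t\big(g_\pi(Z_t)-P_ng_\pi\big)g_{\pi'}(Z'_t)\Big|.
$$
Given $(S,W)$, the $Z'_t$ are i.i.d., and the weights in parentheses are fixed and sum to zero. Each sum therefore has conditional mean zero. By (D), $\mathbb E\mathcal E\lesssim\sqrt{d/n}$, with $d=1$ for CVaR.

By (P) and Jensen's inequality,
$$
|\mathbb E\varepsilon_t\widehat D_t|\le\frac{LR}n\sqrt{2I(F;U_t\mid\widetilde Z)}.
$$
Apply Lemma 1, with $(L,R)=(1,2)$ for MC and $(L,R)=(1/\bar\alpha,1)$ for CVaR. ∎

*Theorem 2.* Theorem 1 and $I_1^{\rm tab}\le I_k^{\rm tab}/k$ give the bound with remainder $(d/n)^{1/4}$. For the other remainder, let
$$
V_T=\sup_\pi\Big|\frac1k\sum_{t\in T}\varepsilon_te_{\pi,t}\Big|.
$$
By convexity, $|\Delta_{\rm MC}|\le2\|\delta\|_\infty\le2\mathbb E_TV_T$.

With $(F,\widetilde Z)$ fixed and the signs uniform, $V_T$ has mean at most $C\sqrt{d/k}$ by (D). It has bounded differences $2/k$, and hence is sub-Gaussian with variance proxy $1/k$. The Donsker–Varadhan inequality now gives
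$$
\mathbb EV_T\le C\sqrt{d/k}+\sqrt{2I(F;U_T\mid\widetilde Z)/k}.
$$
Average over $T$. ∎

### B.3 Lower bounds

We perturb the two samples in opposite directions, so that the perturbation cancels to first order in an unordered pair.

Let $\nu$ be a law for the marked point $\omega=(x,a)$. Let $\theta=\theta_\xi$ satisfy $|\theta|\le1/2$ and $\int\theta\,d\nu=0$. Given $\xi$, draw training points i.i.d. from $(1-\theta)\nu$ and validation points i.i.d. from $(1+\theta)\nu$.

**Lemma 3.** For $t\in T$, let $O_t$ consist of all rows other than $t$, together with the selectors indexed by $T\cap[t-1]$. Then
$$
I(F;U_T\mid\widetilde Z)\le\frac83\sum_{t\in T}\mathbb E\big\|\mathbb E[\theta\mid O_t]\big\|_{L_2(\nu)}^2.
$$

*Proof.* By the chain rule and independence of the selectors, the left side equals $\sum_{t\in T}I(U_t;\omega_{t,0},\omega_{t,1},O_t)$.

Put $\bar\theta=\mathbb E[\theta\mid O_t]$. Given $O_t$, the density of $(\omega_{t,0},\omega_{t,1},\varepsilon_t)$ relative to $\nu\otimes\nu\otimes\mathrm{Unif}$ is
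$$
b(\omega_0,\omega_1)+\varepsilon\big(\bar\theta(\omega_0)-\bar\theta(\omega_1)\big),\qquad b(\omega_0,\omega_1)=1-\mathbb E[\theta(\omega_0)\theta(\omega_1)\mid O_t]\ge\tfrac34.
$$
A sign with mean $y$ has divergence at most $y^2$ from a uniform sign. The $t$-th term is therefore at most
$$
\mathbb E\iint\frac{(\bar\theta(\omega_0)-\bar\theta(\omega_1))^2}{b(\omega_0,\omega_1)}\,d\nu\,d\nu\le\frac83\,\mathbb E\|\bar\theta\|_{L_2(\nu)}^2.\qquad∎
$$

*Lower bound in Theorem 2.* Let $\mu$ be uniform on $\mathbb F_2^d$, let $\chi_\zeta(x)=(-1)^{\zeta\cdot x}$, and take
$$
\mathcal C=\{c_\zeta=(1+\chi_\zeta)/2:\ \zeta\ne0\}.\tag{7}
$$
This class has $M=2^d-1\ge e^{d/2}$ members, so its VC dimension is at most $d$. Let $\xi$ be uniform among the nonzero vectors, let $\nu$ be uniform, and set
$$
\theta_\xi(x,a)=\gamma(2a-1)\chi_\xi(x),\qquad\gamma=\tau/4.
$$

The mean of $c_\zeta(x)a$ is $(1\pm\gamma\mathbf 1\{\zeta=\xi\})/4$, with the plus sign for validation and the minus sign for training. Since $\sqrt{d/n}\le c_0^{1/4}\tau$, inequality (4) gives
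$$
\mathbb E\Delta_{\rm MC}\ge\gamma/4-C\sqrt{d/n}\ge\tau/32
$$
when $c_0$ is small.

To bound the information, let $\Lambda_\zeta$ be the density of $O_t$ given $\xi=\zeta$, relative to the uniform law. Write $\mathbb E_0$ for expectation under that law. A row with its selector contributes a factor $(1+\gamma^2)^2$ to $\mathbb E_0\Lambda_\zeta^2$, and a row without its selector contributes $1+\gamma^4$. Hence
$$
\mathbb E_0\Lambda_\zeta^2\le\exp(2k\gamma^2+n\gamma^4)\le\exp(d/8+d/256).
$$
Let $w_\zeta$ be the posterior probability of $\xi=\zeta$ given $O_t$. Then
$$
\mathbb E\sum_\zeta w_\zeta^2\le\mathbb E\max_\zeta w_\zeta=\frac1M\mathbb E_0\max_\zeta\Lambda_\zeta\le\frac1M\Big(\sum_\zeta\mathbb E_0\Lambda_\zeta^2\Big)^{1/2}\le e^{-d/6}.
$$
The functions $\theta_\zeta/\gamma$ are orthonormal, so $\|\mathbb E[\theta\mid O_t]\|_{L_2(\nu)}^2=\gamma^2\sum_\zeta w_\zeta^2$. Lemma 3 gives
$$
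I_k^{\rm tab}\le\tfrac83k\gamma^2e^{-d/6}<\iota.
$$

For the term $\sqrt{\iota/k}$, use the single subgroup $c\equiv1$. Take fair training bits and validation bits with mean $(1+\gamma')/2$, where $\gamma'=\frac12\sqrt{\iota/k}$. The rows are independent, so $I_k^{\rm tab}\le k\gamma'^2<\iota$. The expected gap is $\gamma'/2$. ∎

*Lower bound in Proposition 1.* Let $\Omega$ be a point and $\nu=\mathrm{Ber}(p)$, where $p=\bar\alpha+\gamma$ and $\gamma$ is small in terms of $\alpha$. Let $\xi=\gamma$ with probability $2/3$ and $\xi=-2\gamma$ otherwise, so that $\mathbb E\xi=0$. Training bits have mean $p+\xi$ and validation bits have mean $p-\xi$. This corresponds to $\theta(a)=-\xi(a-p)/\{p(1-p)\}$.

On binary losses, CVaR equals $\min\{1,\widehat p/\bar\alpha\}$. Evaluated at the two means, its gap is $0$ when $\xi=\gamma$ and $\gamma/\bar\alpha$ when $\xi=-2\gamma$. Accounting for sampling error,
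$$
\mathbb E\Delta_{\rm CVaR}\ge\frac\gamma{3\bar\alpha}-\frac1{\bar\alpha\sqrt n}.
$$

Take $T=\{t\}$. Given $\xi$, each row has $\chi^2$-divergence $\|\theta\|_{L_2(\nu)}^4$ from $\nu\otimes\nu$, so $I(\xi;O_t)\lesssim_\alpha n\gamma^4$. Pinsker's inequality gives $\mathbb E(\mathbb E[\xi\mid O_t])^2\le8\gamma^2I(\xi;O_t)$. By Lemma 3, $I_1^{\rm tab}\le C_\alpha n\gamma^6$.

Choose $\gamma=\eta n^{-1/4}$ with $A\sqrt{C_\alpha}\,\eta^2\le1/6$. Then $A\sqrt{I_1^{\rm tab}}\le\gamma/6$, and so $R_n\ge\gamma/6-1/(\bar\alpha\sqrt n)$. ∎

## Appendix C. Proofs for Section 3.2

### C.1 Upper bounds

Condition on $\widetilde Z=\widetilde z$. Fix $h\in\mathcal H$ and a column $j\in\{0,1\}$, and set
$$
v_t=\varepsilon_t\,h(F_{t,j})(\widetilde y_{t,j}-F_{t,j})\in[-1,1].
$$
Identify each $c\in\mathcal C$ with the vector $(c(\widetilde x_{t,j}))_t$. Then $|\Delta_{\rm MC}|$ is at most the sum of $\sup_c|\langle c,v\rangle|$ over the $2|\mathcal H|$ choices of $(h,j)$. It suffices to bound one such term.

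By (H), choose $2^{-l}$-nets $\mathcal C_l\subseteq\mathcal C$ in normalized Hamming distance, of size at most $N_l=(K2^l)^d$. Let $A_0=\mathcal C_0$. For $l\ge1$, let $A_l$ contain the difference between each element of $\mathcal C_l$ and a nearest element of $\mathcal C_{l-1}$. These sets depend only on $\widetilde z$. They satisfy $|A_l|\le N_l$ and $\|a\|^2\le2^{1-l}$ for $a\in A_l$. For every $J\ge0$,
$$
\sup_c|\langle c,v\rangle|\le2^{-J}+\sum_{l=0}^J\max_{a\in A_l}|\langle a,v\rangle|.\tag{8}
$$

*Theorem 3.* Let $\iota_z$ be the two-row information conditional on $\widetilde Z=\widetilde z$. By (P),
$$
\sum_{s\ne t}(\mathbb Ev_sv_t)^2\le2n^2\iota_z.
$$
Let $P$ be the orthogonal projection onto the span of $A_l$. Its trace and squared Frobenius norm are both at most $N_l$. Separating the diagonal and applying Cauchy–Schwarz,
$$
\mathbb E\|Pv\|^2=\frac1n\sum_{s,t}P_{st}\,\mathbb Ev_sv_t\le\frac{N_l}n+\sqrt{2N_l\iota_z}.
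$$
Since $|\langle a,v\rangle|\le\|a\|\,\|Pv\|$ for $a\in A_l$,
$$
\mathbb E\max_{a\in A_l}|\langle a,v\rangle|\le2^{(1-l)/2}\Big\{(N_l/n)^{1/2}+(2N_l\iota_z)^{1/4}\Big\}.\tag{9}
$$

Put $\beta=\max\{n^{-1/(d+1)},\iota_z^{1/(d+2)}\}$. If $K\beta>1$, the trivial bound $1$ suffices. Otherwise choose $J$ with $K\beta\le2^{-J}<2K\beta$. Then $N_J\le\beta^{-d}$, so $N_J/n\le\beta$ and $N_J\iota_z\le\beta^2$.

The right side of (9) is thus $O(\beta)$ at $l=J$. Because $d\ge3$, it grows by a factor of at least $2^{1/4}$ from each level to the next. The right side of (8) therefore has expectation $O(\beta)$, uniformly in $d$. Averaging over $\widetilde z$ with Jensen's inequality proves the upper bound in (2). The upper bound in (3) follows from $I_2^{\rm row}\le I_k^{\rm row}$. ∎

*Theorem 4(a).* Now let $\iota_z$ be the conditional $2r$-row information. For $a\in A_l$, expand $\mathbb E\langle a,v\rangle^{2r}$ over index tuples.

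Consider first the tuples in which every index occurs an even number of times. They contribute at most what they would if the $v_t$ were independent uniform signs. By Khintchine's inequality, this is at most $(r\|a\|^2/n)^r$.

For every other tuple, (P) applies with any $2r$-set $T$ containing its indices. Completing a uniform tuple at random to such a set makes $T$ uniform. Therefore
$$
\mathbb E\langle a,v\rangle^{2r}\le(r\|a\|^2/n)^r+\sqrt{2\iota_z}.
$$
Bound each maximum in (8) by an $\ell_{2r}$ norm and average over $\widetilde z$. This gives
$$
\mathsf G_{2r}^{\rm row}(n,d,\iota)\lesssim2^{-J}+\sum_{l=0}^JN_l^{1/(2r)}\Big\{\sqrt{r2^{1-l}/n}+(2\iota)^{1/(4r)}\Big\}.
$$
Take $2^{-J}\asymp n^{-r/(d+r)}$ and let $\iota\downarrow0$. Since $d>r$, the remaining sum is $O_{d,r}(2^{J(d-r)/(2r)}n^{-1/2})=O_{d,r}(n^{-r/(d+r)})$. ∎

### C.2 Lower bounds in terms of the information

In each MC example below, one of the two samples has fair bits, independent of everything else. We use
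$$
I(F_T;U\mid\widetilde Z)\le\mathbb E\,\mathrm{KL}\big(P_{F_T\mid\widetilde Z,U}\,\|\,\mathrm{Unif}\big).\tag{10}
$$

*Proposition 2.* For (a), let $\Omega=\{0,1\}$ be uniform, with the two singletons as subgroups. Take $\xi$ uniform on $\Omega$, fair training bits, and $a'_t=\mathbf 1\{x'_t=\xi\}$. Each row of bits is uniform given $(\widetilde Z,U)$, so (10) vanishes. Inequality (4) gives the gap.

For (b), let all training bits equal one $\mathrm{Ber}(p)$ variable, and let the validation bits be independent $\mathrm{Ber}(p)$ variables. Each row has law $\mathrm{Ber}(p)^{\otimes2}$ whatever $U$ is. The expected training value is $pg(1)+(1-p)g(0)$, and the expected validation value tends to $g(p)$. ∎

For the next two examples, take fair training bits and $p_\xi=(1+\theta_\xi)/2$ with $\theta_\xi:\Omega\to[-1,1]$. Let $\xi'$ be an independent copy of $\xi$, and put $z=\int\theta_\xi\theta_{\xi'}\,d\mu$.

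Given the inputs, the validation bits in $T$ have density $\mathbb E_\xi\prod_{t\in T}\{1+(2a'_t-1)\theta_\xi(x'_t)\}$ relative to the uniform law. Their expected $\chi^2$-divergence from that law is therefore $\mathbb E(1+z)^k-1$. If $\mathbb Ez=0$ and $|z|\le1/k$, then $(1+z)^k\le1+kz+k^2z^2$, and (10) gives
$$
I(F_T;U\mid\widetilde Z)\le k^2\,\mathbb Ez^2.\tag{11}
$$

*Lower bound in (3).* Let $q$ be the least power of two with $q\ge k\iota^{-1/(d+2)}$. Let $\mu$ be uniform on $\mathbb F_q^d$, and let the subgroups be the affine hyperplanes. A shattered set is affinely independent and lies in a hyperplane, so the VC dimension is at most $d$.

The seed is a uniform hyperplane $H$, and $\theta_H=\mathbf 1_H-1/q$. Then $z=\mu(H\cap H')-q^{-2}$. It vanishes unless $H$ and $H'$ have the same direction, which has probability $(q-1)/(q^d-1)\le q^{1-d}$. Given that event,
$$
z=q^{-1}\big(\mathbf 1\{H=H'\}-q^{-1}\big)
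$$
has mean zero and second moment less than $q^{-3}$. Also $|z|\le1/q\le1/k$. By (11), the information is less than $k^2q^{-d-2}\le\iota$.

Every subgroup has training mean $1/(2q)$, whereas $H$ has validation mean $q^{-1}(1-1/(2q))\ge3/(4q)$. By (4), the gap is at least $1/(4q)-C\sqrt{d/n}$. Finally, $q\le2k\iota^{-1/(d+2)}$. ∎

*Proposition 3.* Fix an odd integer $j\ge d$. Let $\phi$ be the Legendre polynomial of degree $j$ on $[-1,1]$, extended by zero. It is odd, bounded by $1$, and orthogonal to all polynomials of lower degree. Its integral over $[0,1]$ is nonzero, and we choose its sign to make that integral positive.

The seed is a uniform unit vector $w$, and $\theta_w(x)=\phi(w\cdot x/\epsilon)$ with $\epsilon\le1/k$. Every subgroup has training mean $1/4$. Halfspaces with normals approaching $w$ have validation means approaching
$$
\frac14+\frac\epsilon{2\sqrt{2\pi}}\int_0^1\phi(t)e^{-\epsilon^2t^2/2}\,dt,
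$$
which is at least $1/4+c_d\epsilon$ for small $\epsilon$. By (4), the gap is at least $c_d\epsilon-C\sqrt{d/n}$.

Let $\sigma$ be the sine of the angle between $w$ and $w'$. Given $w\cdot x$, the variable $w'\cdot x$ is Gaussian with standard deviation $\sigma$. The $j$-th derivative of its density is at most $C_j\sigma^{-j-1}$ in absolute value. Subtracting the Taylor polynomial of degree $j-1$ and using orthogonality gives
$$
\big|\mathbb E_x[\theta_{w'}(x)\mid w\cdot x]\big|\le\min\{1,C_j(\epsilon/\sigma)^{j+1}\}.
$$
Since $\int|\theta_w|\,d\mu\le\epsilon$, it follows that $|z|\le\epsilon\min\{1,C_j(\epsilon/\sigma)^{j+1}\}$.

Spherical caps satisfy $\Pr(\sigma\le s)\le C_ds^{d-1}$, so $\mathbb Ez^2\le C_d\epsilon^{d+1}$. Oddness gives $\mathbb Ez=0$. Apply (11), taking $\epsilon$ to be a small multiple of $\iota^{1/(d+1)}$. ∎

### C.3 Lower bounds at vanishing information

Now the validation bits are fair, and the training bits will be $k$-wise independent and uniform given the inputs. The right side of (10) is then zero.

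**Lemma 4.** Let $d\ge1$, $1\le r\le n/2$, and $\kappa=\lfloor(d+1)/r\rfloor\ge1$. Then
$$
\mathsf G_{2r}^{\rm row}(n,d,0+)\ge\tfrac3{32}(16n)^{-1/\kappa}-C\sqrt{d/n}.
$$

*Proof.* Let $q$ be the least power of two with $m=q^\kappa\ge16n$, so that $q\le2(16n)^{1/\kappa}$. We prove the lower bound $3/(16q)-C\sqrt{d/n}$. We may assume $1024q^2\le m-1$, since otherwise this bound is negative for $C\ge2$.

Let $\mu$ be uniform on $\mathbb F_m\setminus\{0\}$, and let $\xi$ be uniform on $\mathbb F_m^r$. Define
$$
P_\xi(x)=\operatorname{Tr}_{\mathbb F_m/\mathbb F_q}\Big(\sum_{j=1}^r\xi_jx^{2j-1}\Big),\qquad
s_\xi(x)=(-1)^{\operatorname{Tr}_{\mathbb F_q/\mathbb F_2}P_\xi(x)},\qquad
c_\xi=\mathbf 1\{P_\xi=0\}.
$$
Note that $s_\xi=1$ wherever $c_\xi=1$.

*Independence.* Take a nonempty set of at most $2r$ distinct nonzero points. The product of $s_\xi$ over this set has mean zero unless its power sums of orders $1,3,\dots,2r-1$ all vanish. In characteristic two, squaring would then make all power sums of orders $1,\dots,2r$ vanish. This contradicts the nonsingularity of a Vandermonde matrix. Hence the signs $s_\xi(x)$ are $2r$-wise independent and uniform.

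*The subgroups.* Take
$$
\mathcal C=\{c_\zeta:\ |\mu(c_\zeta)-1/q|\le1/(8q)\},
$$
which excludes $\zeta=0$. Each $x$ defines a nonzero $\mathbb F_q$-linear form $\zeta\mapsto P_\zeta(x)$ on a space of dimension $r\kappa$. The forms of a shattered set are linearly independent and have a common nonzero root. The VC dimension is thus at most $r\kappa-1\le d$.

The forms at $x$ and $x'$ are linearly independent unless $x'/x\in\mathbb F_q$. Therefore $\mu(c_\xi)$ has mean $1/q$ and variance at most $1/(m-1)$. Chebyshev's inequality gives
$$
\Pr(c_\xi\notin\mathcal C)\le\frac{64q^2}{m-1}\le\frac1{16}.
$$

*The bits.* If $x_t$ occurs only once in the training sample, set $a_t=(1+s_\xi(x_t))/2$. Otherwise use a fresh fair bit. Given the inputs, these bits are $2r$-wise independent and uniform.

Given $x_t$, the first case has probability at least $15/16$. Using $c_\xi$ as the witness whenever it lies in $\mathcal C$, the expected training value is at least
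$$
\Big(\frac{15}{16}\Big)^2\frac7{8q}\ge\frac3{4q}.
$$
By (4), the expected validation value is at most $9/(16q)+C\sqrt{d/n}$. ∎

*Lower bound in Theorem 4(a).* Here $\kappa\ge3$, so the first term in Lemma 4 dominates for large $n$. ∎

*Lower bound in (2).* Lemma 4 with $r=1$ gives the lower bound $\frac3{64}n^{-1/(d+1)}-C\sqrt{d/n}$. Inequality (3) gives $\frac1{16}\iota^{1/(d+2)}-C\sqrt{d/n}$. For $3\le d\le c_0n$, we have $n^{1/(d+1)}\le2(n/d)^{1/4}$, and hence
$$
\sqrt{d/n}\le2c_0^{1/4}n^{-1/(d+1)}.
$$
Average the two lower bounds and take $c_0$ small. ∎

*Theorem 4(b).* Use the class (7), with $\xi$ uniform on all of $\mathbb F_2^d$. If every $k$ of the training inputs are linearly independent, set $a_t=(1+\chi_\xi(x_t))/2$. Otherwise use fair bits. In both cases the bits are $k$-wise independent and uniform given the inputs.

The second case requires some nonempty set of at most $k$ inputs to sum to zero. Its probability is therefore at most $(en/k)^k2^{-d}\le1/16$. Use the witness $c_\xi$, or any fixed witness if $\xi=0$. The expected training value is then at least $1/2-1/16$. By (4), the expected validation value is at most $1/4+C\sqrt{d/n}$. ∎
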